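# Inconsistency Alone Bounds the Generalization Gap of Random Interpolating Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained on the same data from different random seeds give different outputs on unseen inputs. Johnson and Zhang observed that the size of this difference, the *inconsistency*, tracks the generalization gap almost linearly. Their bound leaves this unexplained, because it also involves the *instability* under resampling of the data and a mutual information that cannot be estimated in practice. We prove a linear bound by inconsistency alone for networks drawn at random from those that fit the training set. The gap, the instability and the mutual information per example are all at most a constant times the inconsistency. The labels are arbitrary, no calibration is assumed, and the constant depends on the model and data only through the conditioning of a Gram matrix at initialization. The bound holds at every sample size for infinitely wide deep networks. It holds at most sample sizes in every dyadic window for two-layer networks of width of order $n\ln n$, with both layers learned. For the disagreement rate the linear bound is false, and we determine the exact factor that it loses.

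## 1 Introduction

An overparameterized network can fit any labels, so its training error says little about its test error. Repeating the training run appears to say much more. Nakkiran and Bansal [18] and Jiang et al. [10] found that the rate at which two trained networks disagree on unlabeled data is close to their test error. Johnson and Zhang [11] measured the discrepancy by KL divergence and separated two sources of it: *inconsistency* comes from the seed, and *instability* comes from the sampling of the training set. In their experiments, inconsistency by itself predicted the gap about as well as the two together.

The existing theory assumes away the hard part of this observation. The equality of disagreement and error in [10] requires a calibrated ensemble, which is itself a statement about test labels [13]. The bound of [11] has the form
$$\text{gap}\ \lesssim\ \sqrt{(\text{inconsistency}+\text{instability})\cdot \mathcal I/n},$$
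where $\mathcal I$ is the mutual information between the model and the $n$ training examples [23]. It takes this form only when $\mathcal I/n$ is already as small as the first factor. More recent results involve a certified surrogate [1], a bias term that depends on the labels [19], or a local notion of inconsistency related to curvature [12]. None of them excludes the basic way in which the observation could fail: every run might make the same mistakes.

We exclude it for *random interpolating networks*, in which the random initialization is conditioned on fitting the training set. This is a standard model of overparameterized training [4, 5, 8, 17, 22]. Guarantees for it usually rest on a small teacher network or a specific data model. Ours make no assumption on the labels.

Our contributions are the following.

- We bound the generalization gap linearly by the inconsistency, with no term for norm, margin or number of parameters.
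- We show that inconsistency also bounds the instability and the mutual information per example. Thus one quantity, measurable on unlabeled data, controls all three ingredients of the bound in [11].
- We cover finite networks with a learned hidden layer, whose posterior is neither Gaussian nor log-concave.
- We show that a disagreement rate $\delta$ controls the gap at the rate $\delta\ln(1/\delta)/\ln\ln(1/\delta)$, and at no better rate.

## 2 Theory

**Notation.** Examples $(X_i,Y_i)$ are iid with labels in $\{\pm1\}$, and $Z_t$ consists of the first $t$ of them. We fix an even $n\ge2$ and consider sizes $1\le t\le n$. The binary entropy in nats is $H$, and the standard normal distribution function is $\Phi$. The letter $c$ denotes positive absolute constants, and $a\lesssim b$ means $a\le cb$.

**Networks and training procedure.** A *unit* is a map $\varphi$ from inputs to the unit ball of a separable Hilbert space. A network has logit
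$$u_\theta(x)=\frac1{\sqrt N}\sum_{j=1}^N\langle w_j,\varphi_j(x)\rangle$$
and predicts its sign. At initialization, the hidden layer $h=(\varphi_1,\dots,\varphi_N)$ is iid from an arbitrary law $\nu$, and the $w_j$ are independent standard Gaussians. Ties are broken by a fair coin drawn with the weights. Training draws $\Theta$ from this distribution conditioned on zero training error, so both $h$ and $w$ are learned. If that event has probability zero, the output is arbitrary.

The choice $\varphi(x)=\sigma(a\cdot x)$ gives a two-layer network with a bounded activation. A unit may also be a convolutional filter or a whole subnetwork. If $\nu$ is a point mass, we speak of *fixed features*. The logit is then a Gaussian process and $N$ plays no role. After scaling, this case includes infinitely wide networks of any depth, including ReLU networks [15].

**Inconsistency, instability and information.** Let $p_{Z_t}(x)$ be the probability that a network trained on $Z_t$ predicts $+1$ at $x$. The generalization gap $g_t$ is the expected test error, since the training error is zero. Define
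$$\mathcal C_t=\mathbb E\,H(p_{Z_t}(X))\qquad\text{(inconsistency)},$$
$$\mathcal S_t=\mathbb E\,\big(p_{Z_t}(X)-p_{Z_t'}(X)\big)^2\qquad\text{(instability)},$$
where $Z_t'$ is an independent training set.

The quantity $\mathcal C_t$ is the expected KL divergence from the prediction of one run to the average prediction of all runs on the same data. Section 3.2 shows that it can be replaced by the pairwise divergence used in [11]. The quantity $\mathcal S_t$ is one quarter of the 1-norm instability of [11].

**Regular inputs.** For inputs $x_1,\dots,x_n$, let $K_h$ be the Gram matrix of the hidden layer, with entries $\frac1N\sum_j\langle\varphi_j(x_i),\varphi_j(x_{i'})\rangle$. Let $\bar K$ be its mean at initialization. For $\lambda\in(0,1]$, call the inputs *$\lambda$-regular* if
$$\bar K\succeq\lambda I,\qquad N\ge\frac{32\,n\ln(4n)}{\lambda},\qquad \Pr_{h\sim\nu^N}[K_h\not\succeq\lambda I]\le(\lambda/16)^n .$$
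For fixed features, only the first condition is required. Regularity involves neither the labels nor the trained network, and it is verified in Section 3.1.

Let $\mathcal R$ be the event that $X_1,\dots,X_n$ are $\lambda$-regular, and put $\zeta=1-\Pr(\mathcal R)$. Let $\mathcal I_t$ be the mutual information between $\Theta$ and $Z_t$ when the sample is conditioned on $\mathcal R$.

**Theorem 2.1.** *Consider any data distribution with $\zeta\le1/2$. Let $\beta\in(0,1]$ and $M=\exp\big(c\,\beta^{-1}\lambda^{-1}\ln^2(2/\lambda)\big)$.*

*(a) For all but a fraction $\beta$ of the sizes $t\in[n/2,n)$, and for every $s\in[n/2,n]$,*
$$g_s+\mathcal S_s+\frac{\mathcal I_s}{s}\ \le\ M\,(\mathcal C_t+\zeta).$$

*(b) With fixed features, this holds with $s=t$ for every $t<n$.*

*(c) In general, $g_t+\mathcal I_t/t\le M(\mathcal C_t+\mathcal S_t+\zeta)$ for every $t<n$.*

Parts (b) and (c) can be used with $\beta=1$. With fixed features, the factor $\lambda^{-1}$ in the exponent can be dropped in (a). In the other direction, Jensen's inequality gives $\mathcal C_t\le H(g_t)$. So, for negligible $\zeta$ and at the sizes covered by (a) or (b),
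$$g_t/M\ \le\ \mathcal C_t\ \le\ g_t\ln(e/g_t).$$
The same constant serves for clean labels, noisy labels and targets that the network cannot learn.

The main step is an inequality for a single data set. For a labeled set $S$, let $F(S)$ be minus the logarithm of the probability that the initialization fits $S$. This is the KL divergence from the trained distribution to the initial one. Let $q_i$ be the probability that a network trained on $S\setminus\{i\}$ misclassifies example $i$.

**Theorem 2.2.** *For every nonempty subset $S$ of $\lambda$-regular inputs and every labeling,*
$$F(S)\ \le\ A\sum_{i\in S}\Big(q_i+\frac{H(q_i)}{\lambda}\Big),$$
*where $A=c\lambda^{-1}\ln(2/\lambda)$ in general and $A=c\ln(2/\lambda)$ with fixed features.*

Information bounds normally say that a network that stores little makes few errors. Theorem 2.2 is a converse: apart from the entropy term, the network stores only a bounded amount per error. On the other hand, correcting a prediction that was right with probability $p$ costs $\ln(1/p)$ nats. A bounded cost per error therefore forces a constant fraction of the errors to have $p$ bounded away from zero, and such errors are visible as inconsistency.

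**Relation to earlier analyses.** Error, entropy and information gain are classically related when the target is drawn from the prior [9]. We do not assume this. Valle-Pérez and Louis [22] proved tightness of the marginal-likelihood bound under assumptions that include a power-law learning curve, whereas Theorem 2.2 holds for each labeling.

Several ingredients of the proof come from elsewhere. Gaussian orthant probabilities were used to measure the information in a network in [2]. Splitting a high-dimensional kernel into a smooth part and a multiple of the identity is familiar from [7]. The leave-one-out identity in Lemma B.1 is of the kind used in [20]. The subsampling of units in Lemma A.3 is in the spirit of Maurey's empirical method. The change of measure in the proof of (c) is a variant of the one in [11].

## 3 Scope of the theorem

We examine the hypothesis, the definition of inconsistency, and the form of the bound. The proofs are in Appendix C.

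### 3.1 On the regularity condition

**Proposition 3.1.** *(a) For any law of units, inputs with $\bar K\succeq2\lambda I$ are $\lambda$-regular once $N\ge c\,n^2\lambda^{-1}\ln(2/\lambda)$.*

*(b) Let $\varphi(x)=\sigma(a\cdot x)$ with $a\sim\mathcal N(0,I)$, where $|\sigma|\le1$ and $\sigma$ is not almost everywhere constant. Suppose that $x_i=(x_i',x_i'')$ with $\|x_i'\|\le1$ and $\|x_i''\|=1$, and that for some positive integer $r$,*
$$\max_i\sum_{j\ne i}|x_i''\cdot x_j''|^r\le\tfrac12 .$$
*There are $\lambda>0$ and $c'$, depending only on $\sigma$ and $r$, such that the inputs are $\lambda$-regular once $N\ge c'n\ln(4n)$.*

The block $x'$ is arbitrary and can hold cluster structure or a bias coordinate. Suppose that $x''$ is uniform on the sphere in $\mathbb R^d$, with $d\ge2$ and $n\le d^{\,k}$ for an integer $k$. Except with probability $n^2e^{-\sqrt d/2}$, all pairwise inner products are at most $d^{-1/4}$ in absolute value, and (b) applies with $r=4k+4$. In this setting $M$ does not depend on the dimension, the sample size, the width or the labels.

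Width $n\ln n$ leaves room for feature learning. Heuristically, aligning one unit with a target direction costs about $d$ nats. Aligning $\sqrt{N/d}$ units then fits labels computed by one unit for about $\sqrt{Nd}$ nats in total, which can be far below $n$. We do not use this calculation, but it explains why the proof cannot replace $K_h$ by $\bar K$.

### 3.2 On the definition of inconsistency

Let the network output the class probability $1/(1+e^{-\kappa u_\theta(x)})$, for any logit scale $\kappa\ge1$. Let $\mathcal C_t^{\rm pair}$ be the expected KL divergence between the outputs of two runs on the same training set. This is exactly the inconsistency of [11].

**Proposition 3.2.** *For $t<n$, we have $\mathcal C_t\le c\lambda^{-1}\mathcal C_t^{\rm pair}+\zeta$. Hence Theorem 2.1 also holds with $\mathcal C_t^{\rm pair}$ in place of $\mathcal C_t$.*

### 3.3 On disagreement

Let $\delta_t=2\,\mathbb E\,p_{Z_t}(X)(1-p_{Z_t}(X))$ be the disagreement rate of two runs on the same data. Put $\omega(\delta)=\delta\ln(e/\delta)/\ln\ln(e/\delta)$.

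**Theorem 3.3.** *At the sizes $t$ covered by Theorem 2.1(a) or (b), we have $g_t\le M\,\omega(\delta_t)+\zeta$. Conversely, there are fixed-feature models and data distributions with $\lambda=1/2$, $\zeta\le\delta_t$ and arbitrarily small $\delta_t$, for which $g_t\ge c\,\omega(\delta_t)$.*

Thus the error can exceed the disagreement by an unbounded factor in models where it stays within a constant factor of the inconsistency. This gives a precise sense to the advantage of inconsistency over disagreement reported in [11].

## 4 Limitations and discussion

Our results concern binary classification by random interpolating networks, in expectation. They do not cover SGD. Some restriction on the procedure is unavoidable, since a deterministic procedure has zero inconsistency whatever its gap. The constant $M$ is too large for a numerical certificate, and we do not know whether the exceptional sizes in Theorem 2.1(a) occur.

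Some hypothesis on the inputs is also needed. Take two inputs, both labeled $+1$, with probabilities $1-\eta$ and $\eta$ and with logits proportional to $w_1$ and $\eta w_2-w_1$. Fix $t\ge2$ and let $\eta\to0$. The rare input is almost always unseen, and it is then classified correctly with probability of order $\eta$. Hence $g_t\asymp\eta$, while $\mathcal C_t=O(\eta^2\ln(1/\eta))$.

The proof uses the independence of the units at initialization, so it does not cover several finite fully connected hidden layers. A weaker statement holds for any architecture with a Gaussian output layer. Suppose that, outside a set of samples of probability $\zeta$, the last Gram matrix has diagonal at most 1 and eigenvalues at least $\lambda$ with probability $1/2$ at initialization. The first bound in (1), Markov's inequality and (5) below then give
$$g_t\le\frac{c\ln(2/\lambda)}{\beta\ln(1/\mathcal C_t)}+\sqrt{\mathcal C_t}+\zeta$$
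for all but a fraction $\beta$ of $t\in[n/2,n)$. A linear bound for such networks remains open.

## 5 Conclusion

For random interpolating networks on well-conditioned inputs, inconsistency between runs bounds the generalization gap linearly, whatever the labels. It also bounds the instability and the stored information. The reason is that such networks store only a bounded amount of information per error, which is too little for all runs to be confidently wrong together.

# Appendix

We use the following standard facts.

**(T1) Change of measure.** We have $\mathbb E_QT\le{\rm KL}(Q\|P)+\ln\mathbb E_Pe^T$. In particular, if $P=\mathcal N(0,K)$ and $Q$ has mean $m$, then $m^\top K^{-1}m\le2\,{\rm KL}(Q\|P)$.

**(T2) Conditioning.** If a variable with law $Q$ has law $Q'$ given an event of probability at least $1/2$, then ${\rm KL}(Q'\|P)\le2\,{\rm KL}(Q\|P)+2\ln2$.

**(T3) Matrix Chernoff bound** [21]. Let $B_j$ be independent $k\times k$ matrices with $\sum_j\mathbb EB_j=\Sigma\succ0$ and $0\preceq B_j\preceq R\Sigma$. Then $\Pr[\sum_jB_j\not\succeq\Sigma/2]\le ke^{-1/(8R)}$.

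**(T4) Han–Shearer inequality** [16]. If $P$ is a product measure and a random set $T$ contains each coordinate with probability $a$, then the marginals satisfy $\mathbb E_T\,{\rm KL}(Q_T\|P_T)\le a\,{\rm KL}(Q\|P)$.

**(T5) Stam's inequality in affine form** [6]. If $\mu$ has a smooth density $e^{-W}$ on $\mathbb R^k$, with $W$ strongly convex and $\nabla^2W$ bounded, then
$$2\,{\rm KL}(\mu\|\mathcal N(0,I))\le\mathbb E_\mu\|w\|^2-k+\ln\det\mathbb E_\mu\nabla^2W .$$

**(T6) Conditioned Gaussians** [3]. Condition a nondegenerate Gaussian vector with variances at most 1 on a convex set of positive probability. Each coordinate $U$ then has a log-concave density, has variance at most 1, and satisfies $\Pr[U\ge\mathbb EU+x]\le e^{-x^2/2}$ for $x\ge0$.

## A Proof of Theorem 2.2

Fix regular inputs, their labels, and a subset $S$ of size $k\ge1$. We multiply each $\varphi(x_i)$ by $y_i$, which changes no eigenvalue of any Gram matrix. Let $\Gamma_j$ be the Gram matrix of unit $j$ on $S$, so that $K_h=\frac1N\sum_j\Gamma_j$ and $0\preceq\Gamma_j\preceq nI$.

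Call $h$ *good* if its Gram matrix on all $n$ inputs is at least $\lambda I$. Put $\tau^2=\lambda/16$, and call $K$ *admissible* if $K\succeq2\tau^2I$ and its diagonal is at most 1. For $u\sim\mathcal N(0,K)$, write
$$F(K)=-\ln\Pr[u>0],\qquad q_i(K)=\Pr[u_i\le0\mid u_j>0\text{ for all }j\ne i].$$
Both $F(K)$ and $F(S)$ are at least $\ln2$, so additive constants can be absorbed into them.

Let $V=e^{-F(S)}$, and let $Q$ be the law of $h$ after training on $S$. Then $dQ/d\nu^N\le1/V$. For good $h$ we have $\det K_h\le1$, so the density of $u$ is at least $(2\pi)^{-k/2}e^{-\|u\|^2/(2\lambda)}$. Integrating over the orthant and using regularity gives
$$V\ge\tfrac12(\sqrt\lambda/2)^n,\qquad \nu^N(\text{not good})\le V/32,\qquad Q(\text{not good})\le1/32.\tag{1}$$
By (T1), every law $Q'$ on hidden layers with admissible Gram matrix satisfies
$$F(S)\le{\rm KL}(Q'\|\nu^N)+\mathbb E_{Q'}F(K_h).\tag{2}$$

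We represent an admissible $K$ as follows. Let $B=(K-\tau^2I)^{1/2}$ and write $u=\tau(z+\xi)$ with $z=Bw/\tau$, where $w$ and $\xi$ are independent standard Gaussians in $\mathbb R^k$. Put $\ell=-\ln\Phi$. Given $u>0$, the law $\mu$ of $w$ has density $\exp(F(K)-\sum_i\ell(z_i))$ with respect to $\gamma=\mathcal N(0,I)$. Therefore
$$F(K)=\sum_i\mathbb E_\mu\ell(z_i)+{\rm KL}(\mu\|\gamma).\tag{3}$$
By (T1), replacing $\mu$ on the right by any other law gives an upper bound on $F(K)$.

The function $\ell$ is convex and decreasing, with $\ell''\le1$ and $\Phi(-z)\le\ell(z)\lesssim1+z^2$. For $z\ge0$ we also have $\ell(z)\le2\Phi(-z)$.

**Lemma A.1.** *Let $\tilde H(q)=q\ln(e/q)$ and $\chi(q)=\ln(1+\tilde H(q)/\tau^2)$. For admissible $K$,*
$$F(K)\lesssim\sum_i\chi(q_i(K)).$$

*Proof.* Integration by parts gives $\mathbb E_\mu\|w\|^2-k=-\sum_i\mathbb E_\mu z_i\ell'(z_i)$. The mean Hessian in (T5) is $I+\tau^{-2}B\Omega B$, where $\Omega$ is diagonal with entries $\mathbb E_\mu\ell''(z_i)$. Hence
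$$\begin{aligned}F(K)&\le\sum_i\mathbb E_\mu\ell(z_i)+2\,{\rm KL}(\mu\|\gamma)\\&\le\sum_i\mathbb E_\mu[\ell(z_i)-z_i\ell'(z_i)]+\sum_i\ln\big(1+\tau^{-2}\mathbb E_\mu\ell''(z_i)\big).\end{aligned}$$
The first inequality follows from (3). The second uses (T5) and Hadamard's inequality for $I+\tau^{-2}\Omega^{1/2}B^2\Omega^{1/2}$.

Next we claim that
$$\max\{\ell(z)-z\ell'(z),\ \ell''(z)\}\lesssim\tilde H(\Phi(-z)).$$
For $z\le0$, the left side is at most 1, because convexity gives $\ell(z)-z\ell'(z)\le\ell(0)$. The right side is at least $\tilde H(1/2)$. For $z\ge0$, the left side is $O((1+z)e^{-z^2/2})$. The claim then follows from $\Phi(-z)\gtrsim e^{-z^2/2}/(1+z)$ and $\ln(e/\Phi(-z))\ge1+z^2/2$.

Let $\mu_i$ be the law of $w$ given all constraints but the $i$th. Since $\mu\propto\Phi(z_i)\mu_i$,
$$\mathbb E_\mu\Phi(z_i)=\frac{\mathbb E_{\mu_i}\Phi(z_i)^2}{\mathbb E_{\mu_i}\Phi(z_i)}\ge\mathbb E_{\mu_i}\Phi(z_i)=1-q_i(K).\tag{4}$$
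The function $\tilde H$ is concave and increasing on $[0,1]$, so $\mathbb E_\mu\tilde H(\Phi(-z_i))\le\tilde H(q_i(K))$. Finally, $\tilde H\lesssim\chi$. ∎

The next lemma describes $F(K)$ by a vector of margins. For $m\in[0,\infty)^k$, let
$$J(K,m)=m^\top K^{-1}m+\sum_i\Phi(-m_i/\tau).$$

**Lemma A.2.** *Let $K$ be admissible.*

*(a) The vector $m=\mathbb E[u\mid u>0]$ satisfies $m^\top K^{-1}m\le2F(K)$ and $\sum_i\Phi(-m_i/\tau)\le F(K)$.*

*(b) Every $m\ge0$ satisfies $F(K)\lesssim\lambda^{-1}J(K,m)$.*

*Proof.* (a) The first bound is (T1). For the second, each $\xi_i$ has nonnegative conditional mean, so $m_i/\tau\ge\mathbb E_\mu z_i$. Thus $\Phi(-m_i/\tau)\le\ell(m_i/\tau)\le\mathbb E_\mu\ell(z_i)$. Sum over $i$ and use (3).

(b) Put $b=m/\tau$, and replace $\mu$ in (3) by $\mathcal N(4B^{-1}b,I)$. Since $B^2\succeq K/2$, the KL term is at most $16\tau^{-2}m^\top K^{-1}m$.

Under this law, $z_i\ge(4b_i-|G|)/\tau$ for a standard normal $G$. If $|G|\le2b_i$, then $\ell(z_i)\le2\Phi(-b_i)$. Otherwise $\ell(z_i)\lesssim\tau^{-2}(1+G^2)$, and $\mathbb E[(1+G^2)\mathbf 1\{|G|>2b_i\}]\lesssim\Phi(-b_i)$. Hence $\mathbb E\ell(z_i)\lesssim\tau^{-2}\Phi(-b_i)$. ∎

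We now show that the whole network stores only a constant multiple of what its output layer stores. The idea is that redrawing most units erases most of the information in the hidden layer, while the output layer can compensate at bounded relative cost.

**Lemma A.3.** $F(S)\lesssim\lambda^{-1}\,\mathbb E_Q[F(K_h)\mathbf 1\{h\text{ good}\}]$.

*Proof.* Draw $h\sim Q$. Keep each unit independently with probability $1/4$, redraw the others from $\nu$, and call the result $h'$. By convexity and (T4), the law of $h'$ has divergence at most $\frac14{\rm KL}(Q\|\nu^N)\le\frac14F(S)$ from $\nu^N$.

For good $h$, apply (T3) to the kept units, with $\Sigma=K_h/4$ and $R=4n/(\lambda N)$. It shows that $K_{h'}\succeq K_h/8$ with probability at least $3/4$. By (1), the event
$$\mathcal E=\{h\text{ is good and }K_{h'}\succeq K_h/8\}$$
has probability at least $1/2$.

On $\mathcal E$ the matrix $K_{h'}$ is admissible. Taking $m$ from Lemma A.2(a) for $K_h$ and using it in Lemma A.2(b) for $K_{h'}$ gives $F(K_{h'})\lesssim\lambda^{-1}F(K_h)$. Now apply (2) to the law of $h'$ given $\mathcal E$, and use (T2):
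$$F(S)\le\tfrac12F(S)+2\ln2+c\lambda^{-1}\mathbb E_Q[F(K_h)\mathbf 1\{h\text{ good}\}].$$
Since $F(S)$ is finite by (1), the lemma follows. ∎

*Proof of Theorem 2.2.* Let $q_i(h)$ be the leave-one-out error probability given $h$. It equals $q_i(K_h)$ for good $h$. The law $Q$ is obtained from the law of $h$ after training on $S\setminus\{i\}$ by reweighting with $1-q_i(h)$. The calculation in (4) therefore gives $\mathbb E_Qq_i(h)\le q_i$.

Since $\chi$ is nonnegative, concave and increasing, Lemmas A.1 and A.3 give
$$F(S)\lesssim\lambda^{-1}\sum_i\chi(q_i).$$
With fixed features, Lemma A.1 gives this directly without the factor $\lambda^{-1}$.

For $q\le1/2$ we have $\tilde H(q)\le2H(q)$, so $\chi(q)\lesssim H(q)/\lambda$. For $q>1/2$ we have $\chi(q)\lesssim q\ln(2/\lambda)$. ∎

## B Proof of Theorem 2.1

Theorem 2.2 bounds the total information. To bound the information added by one example, we use Lemma B.1 for fixed features and Lemma B.2 in general.

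**Lemma B.1.** *With fixed features,*
$$\sum_{i\in S}\ln\frac1{1-q_i}\le\frac{64}{\lambda}F(S)+4\sum_{i\in S}q_i .$$

*Proof.* Put $K=\bar K$, $m=\mathbb E[u\mid u>0]$ and $\alpha=K^{-1}m$. By Lemma A.2(a),
$$\lambda\|\alpha\|^2\le m^\top K^{-1}m\le2F(S).$$
Let $U$ have the law of $u_i$ given the other constraints, and let $p=\Pr[U>0]=1-q_i$. The Gaussian density $f_K$ satisfies $K^{-1}u\,f_K=-\nabla f_K$. Integrating this over the orthant shows that $\alpha_i$ is the density of $U$ at zero divided by $p$. The tail function of $U$ is log-concave, so $\Pr[U>-x]\le pe^{\alpha_ix}$ for $x\ge0$.

Suppose $p\le1/4$, and put $L=\ln(1/p)$. By (T6), $\mathbb EU\ge-\sqrt{2L}$. Chebyshev's inequality then gives $\Pr[U>-2\sqrt{2L}]\ge1/2$. It follows that $2\sqrt{2L}\,\alpha_i\ge L-\ln2\ge L/2$, and so $L\le32\alpha_i^2$. If $p>1/4$, then $\ln(1/p)\le4q_i$. Sum over $i$. ∎

**Lemma B.2.** *Let $S$ consist of all $n$ examples. Split them into pairs, and let $S'$ contain one member of each pair, chosen independently and uniformly. Then $F(S)\lesssim\lambda^{-2}\,\mathbb EF(S')$.*

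*Proof.* We compare $F$ with a concave maximization problem. For $a\ge0$, let
$$\psi(a)=\inf_{z\ge0}\,[\Phi(-z)+az].$$
This function is continuous and concave, with $\psi(0)=0$ and $0\le\psi\le1/2$. For $a>0$, its derivative is the minimizing $z$, and $\psi'(0+)=\infty$. Define
$$\Psi(\alpha)=\sum_i\psi(\tau\alpha_i),\qquad\Lambda(\alpha)=N\ln\mathbb E_\nu e^{\alpha^\top\Gamma\alpha/(2N)},\qquad G(S)=\max_{\alpha\ge0}\,[\Psi(\alpha)-\Lambda(\alpha)].$$
The function $\Lambda$ is convex, and Jensen's inequality gives $\Lambda(\alpha)\ge\lambda\|\alpha\|^2/2$. So the maximum is attained. We define $G$ for subsets in the same way.

*Step 1: $G\lesssim F$ for every nonempty subset.* For good $h$, take $m$ from Lemma A.2(a). For any $\alpha\ge0$,
$$\Psi(\alpha)\le\sum_i\Phi(-m_i/\tau)+\alpha^\top m\le2F(K_h)+\tfrac12\alpha^\top K_h\alpha .$$
Therefore
$$\tfrac{31}{32}V\le e^{-\Psi(\alpha)/2}\,\mathbb E_{\nu^N}e^{\alpha^\top K_h\alpha/4}\le e^{-(\Psi(\alpha)-\Lambda(\alpha))/2}.$$
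The first inequality uses (1), and the second is Jensen's inequality. Taking logarithms proves the step.

*Step 2: $F(S)\lesssim1+\lambda^{-1}G(S)$.* Let $\alpha$ attain $G(S)$. Its coordinates are positive because $\psi'(0+)=\infty$. Define
$$\rho\propto e^{\alpha^\top\Gamma\alpha/(2N)}\nu,\qquad K_\rho=\mathbb E_\rho\Gamma,\qquad m=K_\rho\alpha=\nabla\Lambda(\alpha).$$
Stationarity gives $m_i/\tau=\psi'(\tau\alpha_i)\ge0$, and hence $\psi(\tau\alpha_i)=\Phi(-m_i/\tau)+\alpha_im_i$. We also have $N\,{\rm KL}(\rho\|\nu)=\frac12\alpha^\top K_\rho\alpha-\Lambda(\alpha)$. Together these give
$$G(S)=\sum_i\Phi(-m_i/\tau)+\tfrac12\alpha^\top K_\rho\alpha+N\,{\rm KL}(\rho\|\nu).$$

Draw the units iid from $(\rho+\nu)/2$. This law has divergence at most $G(S)/2$ from $\nu^N$. By (T3) with $R=2n/(\lambda N)$, we have $K_h\succeq(K_\rho+\bar K)/4$ with probability at least $1/2$. On this event $K_h$ is admissible and $m^\top K_h^{-1}m\le4\alpha^\top K_\rho\alpha$, so $J(K_h,m)\le8G(S)$. Condition on the event and apply (2), (T2) and Lemma A.2(b).

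*Step 3: $G(S)\lesssim\lambda^{-1}\mathbb EG(S')$.* Keep the same $\alpha$ and write $\Psi=\Psi(\alpha)$. Since $G(S)\ge0$, we have $\Lambda(\alpha)\le\Psi$ and $\|\alpha\|^2\le2\Psi/\lambda\le n/\lambda$.

Let $\alpha^\pm$ be $\alpha$ with its signs reversed outside $S'$. Put $\epsilon=\lambda/10$ and $\alpha'=\epsilon(\alpha+\alpha^\pm)/2$. This vector is nonnegative and supported on $S'$. Concavity of $\psi$ gives $\mathbb E\Psi(\alpha')\ge\epsilon\Psi/2$, and Jensen's inequality gives $\Lambda(\epsilon\alpha)\le\epsilon^2\Psi$.

For a fixed unit, $(\alpha^\pm)^\top\Gamma\alpha^\pm=s^\top Ds$, where $s$ is a vector of $n/2$ independent signs, $D\succeq0$ and ${\rm tr}\,D\le2\|\alpha\|^2$. Gaussian linearization and $\cosh x\le e^{x^2/2}$ give
$$\mathbb E_se^{\epsilon^2s^\top Ds/(2N)}\le\det(I-\epsilon^2D/N)^{-1/2}\le e^{2\epsilon^2\|\alpha\|^2/N}.$$
The second inequality uses $\epsilon^2\,{\rm tr}\,D/N\le1/2$. By Jensen's inequality, $\mathbb E\Lambda(\epsilon\alpha^\pm)\le4\epsilon^2\Psi/\lambda$. Convexity of $\Lambda$ now gives
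$$\mathbb E\Lambda(\alpha')\le\frac{5\epsilon^2\Psi}{2\lambda}=\frac{\epsilon\Psi}{4}.$$
Thus $\mathbb EG(S')\ge\epsilon\Psi/4\ge\lambda G(S)/40$.

Combining the three steps, with Step 1 applied to $S'$, proves the lemma. ∎

*Proof of Theorem 2.1.* Let $P_t$ be the probability that a network trained on $Z_t$ is correct on example $t+1$. Put
$$\bar F_t=\mathbb E[\mathbf 1_{\mathcal R}F(Z_t)],\qquad\bar g_t=\mathbb E[\mathbf 1_{\mathcal R}(1-P_t)],\qquad\bar L_t=\mathbb E[\mathbf 1_{\mathcal R}\ln(1/P_t)]=\bar F_{t+1}-\bar F_t .$$
These are finite by (1), and $\bar g_t\le g_t\le\bar g_t+\zeta$. We may assume $A\ge1$.

For $R>0$, splitting at $p=e^{-R}$ shows that $1-p\le R^{-1}\ln(1/p)+e^Rp(1-p)$. Also $2p(1-p)\le H(p)$. Hence
$$\bar g_t\le\bar L_t/R+e^R\delta_t/2,\qquad\delta_t\le\mathcal C_t.\tag{5}$$
The event $\mathcal R$ is symmetric in the examples, so Theorem 2.2 gives, for $t<n$,
$$\bar F_{t+1}\le(t+1)A\,(\bar g_t+\mathcal C_t/\lambda).\tag{6}$$
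Taking $R=2b$ in (5) yields the implication
$$\bar L_t\le b\,(\bar g_t+\mathcal C_t/\lambda)\quad\Longrightarrow\quad\bar g_t\le(e^{2b}+1/\lambda)\,\mathcal C_t.\tag{7}$$

We record three more bounds. First, $\mathcal I_t\le\mathbb E[F(Z_t)\mid\mathcal R]\le2\bar F_t$. Second, $\mathcal S_t\le2g_t$, because $(p-p')^2\le(1-p)+(1-p')$ for probabilities $p,p'$ of being correct. Third, if $\mathbb E_{Z_t}e^{T(\theta,Z_t)}\le1$ for every fixed $\theta$, then (T1) and $\ln x\le x-1$ give
$$\mathbb E[\mathbf 1_{\mathcal R}T(\Theta,Z_t)]\le\bar F_t+\zeta.\tag{8}$$

*Part (a).* Lemma B.2 and symmetry give $\bar F_n\le c\lambda^{-2}\bar F_{n/2}$. Therefore
$$\sum_{t=n/2}^{n-1}\frac{\bar L_t}{\bar F_{t+1}}\le\ln\frac{\bar F_n}{\bar F_{n/2}}\lesssim\ln(2/\lambda).$$
By Markov's inequality, all but a fraction $\beta$ of these $t$ satisfy $\bar L_t\lesssim\beta^{-1}\ln(2/\lambda)\bar F_{t+1}/n$. For such $t$, inequality (6) gives the premise of (7) with $b=c\beta^{-1}A\ln(2/\lambda)$. Substituting the conclusion of (7) back into its premise and into (6), and using $\bar F_n\le c\lambda^{-2}\bar F_{t+1}$, we obtain
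$$\bar L_t+\bar F_n/n\le e^{cb}\,\mathcal C_t .$$

Now let $s\in[n/2,n]$. In (8), take $T$ to be $s$ times the test error of $\theta$ if $\theta$ fits $Z_s$, and $-\infty$ otherwise. This gives $g_s\le\bar F_s/s+2\zeta$. Since $\bar F_s/s\le2\bar F_n/n$, the bounds on $\mathcal S_s$ and $\mathcal I_s$ complete the proof.

*Part (b).* Lemma B.1, symmetry and (6) give the premise of (7) at every $t<n$, with $b=c\lambda^{-1}\ln(2/\lambda)$. Hence $\bar g_t+\bar L_t+\bar F_t/t\le e^{cb}\mathcal C_t$, and the claim follows.

*Part (c).* Let $\bar p(x,y)$ be the probability of a correct prediction at $(x,y)$, averaged over both the training set and the run. Put
$$\Delta=2\,\mathbb E\,\bar p(1-\bar p)=\delta_t+\mathcal S_t,\qquad\mathcal B=\{\bar p<1/2\}.$$
Then $g_t\le\Pr(\mathcal B)+\Delta$. Let $r(\theta)$ be the probability that a fresh example lies in $\mathcal B$ and is classified correctly by $\theta$. We have $\mathbb Er(\Theta)=\mathbb E[\bar p\mathbf 1_{\mathcal B}]\le\Delta$.

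Apply (8) to
$$T=R\cdot\#\{i\le t:\ (X_i,Y_i)\in\mathcal B\text{ and }\theta\text{ is correct on it}\}-t(e^R-1)\,r(\theta).$$
On $\mathcal R$ the trained network is correct on every training example. It follows that
$$Rt\,(\Pr(\mathcal B)-\zeta)\le\bar F_t+\zeta+te^R\Delta .$$
Take $R=4A$ and use (6) to get
$$g_t\le2\zeta+\tfrac12(g_t+\mathcal C_t/\lambda)+2e^{4A}(\mathcal C_t+\mathcal S_t).$$
This bounds $g_t$, and (6) then bounds $\mathcal I_t/t$. ∎

## C Proofs for Section 3

### C.1 Proof of Proposition 3.1

Part (a) is (T3) with $\Sigma=\bar K$ and $R=n/(2\lambda N)$.

For (b) we use the small-ball method of [14]. Constants $c_1,c_2,c_3$ depend only on $\sigma$ and $r$. Let $\hat\sigma_s(b)$ be the normalized Hermite coefficients of $\sigma(b+\cdot)$, which are continuous in $b$. A bounded nonconstant function is not a polynomial, so after increasing $r$ we may assume $\hat\sigma_r(0)\ne0$. By Gershgorin's theorem, the matrices $((x_i''\cdot x_j'')^s)_{ij}$ have eigenvalues in $[1/2,3/2]$ for all $s\ge r$.

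Fix a unit vector $v\in\mathbb R^n$, write $a=(a',a'')$, and put
$$Y=\sum_iv_i\sigma(a\cdot x_i),\qquad W=\sum_iv_i^2\,\hat\sigma_r(a'\cdot x_i')^2 .$$
Each $a'\cdot x_i'$ is a centered Gaussian with variance at most 1, so $\mathbb EW\ge c_1$. Since $W\le1$, we have $W\ge c_1/2$ with probability at least $c_1/2$.

Condition on such an $a'$, and let $Y_0$ be the projection of $Y$ on polynomials in $a''$ of degree at most $r$. The eigenvalue bounds give $\|Y_0\|_2^2\ge c_1/4$ and $\|Y-Y_0\|_2^2\le3/2$. By Hölder's inequality,
$$\|Y_0\|_2^2=\mathbb E\,YY_0\le\tfrac12\|Y_0\|_2^2+\|Y\|_2\,\|Y_0\|_4\,\Pr\big[|Y|>\tfrac12\|Y_0\|_2\big]^{1/4}.$$
Gaussian hypercontractivity gives $\|Y_0\|_4\le3^{r/2}\|Y_0\|_2$. Removing the conditioning, we obtain $\Pr[|Y|\ge c_2]\ge2c_3$, uniformly in $v$.

The sets $\{z\in\mathbb R^n:|v\cdot z|\ge c_2\}$ are unions of two halfspaces, so they have VC dimension $O(n)$. The VC bound and the bounded differences inequality apply once $N\ge cn/c_3^2$. They show that, with probability at least $1-e^{-c_3^2N/2}$, every unit vector $v$ has $|Y|\ge c_2$ for at least $c_3N$ of the hidden units. On this event $K_h\succeq c_2^2c_3I$. The same lower bound holds for $\bar K$. Take $\lambda=c_2^2c_3$ and $c'$ large enough. ∎

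### C.2 Proof of Proposition 3.2

Fix a sample in $\mathcal R$, train on $Z_t$, and let $U=\kappa u_\Theta(X_{t+1})$. Given a good $h$, the test logit contains an independent $\mathcal N(0,\lambda)$ summand that no training constraint involves. By (1), every interval of length $\sqrt\lambda/2$ therefore contains $U$ with probability at most $\frac1{2\sqrt{2\pi}}+\frac1{32}<\frac14$.

Write $f$ for the logistic function, and let $U'$ be an independent copy of $U$. The pairwise inconsistency at this input is
$$E=\tfrac12\,\mathbb E\big[(f(U)-f(U'))(U-U')\big],$$
and the integrand is nonnegative. By symmetry between the classes, assume that $U$ has a median $m\ge0$. Let $q$ be the probability of predicting $-1$.

The event $\{U'\le m,\ U\ge m+\sqrt\lambda/2\}$ gives $E\gtrsim\lambda e^{-m}$. The event $\{U'\le0,\ U\ge m\}$ gives $E\gtrsim q\,m\,(f(m)-\frac12)$. If $m\le1+\frac12\ln(1/q)$, the first bound gives $E\gtrsim\lambda\sqrt q\gtrsim\lambda H(q)$. Otherwise the second gives $E\gtrsim q\ln(e/q)\ge H(q)$. Take expectations, using $H\le1$ outside $\mathcal R$. ∎

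### C.3 Proof of Theorem 3.3

*Upper bound.* At the sizes in question, the proof of Theorem 2.1 gives $\bar L_t\le M\mathcal C_t$. Since $\min(p,1-p)\le2p(1-p)$, Jensen's inequality gives $\mathcal C_t\le H(\delta_t)\le\delta_t\ln(e/\delta_t)$. Apply (5) with $R=\frac12\ln\ln(e/\delta_t)$, and enlarge the absolute constant in $M$.

*Lower bound.* Fix a large $T$, and put $U=2\sqrt{\ln T}$ and $b=U/T$. An input is a pair $(s,j)$, where $j$ is uniform on $\{1,\dots,n^3\}$ and independent of $s$. With probability $1-\eta$ we have $s=1$ and label $+1$. With probability $\eta$ we have $s=b$ and label $-1$. Use the fixed features $(s,e_j)/\sqrt2$, where the $e_j$ are orthonormal. Inputs with distinct indices $j$ are $\frac12$-regular, so $\zeta\le1/n$.

Let $w$ be the weight on the first coordinate. Given distinct indices, its trained law has density proportional to
$$e^{-w^2/2}\,\Phi(w)^{t_+}\,\Phi(-bw)^{t_-},$$
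where $t_\pm$ are the label counts. As $t=n-1\to\infty$, this law concentrates at the minimizer of the strictly convex, coercive function $(1-\eta)\ell(w)+\eta\ell(-bw)$.

Choose $\eta$ so that the minimizer is $T$, which means $(1-\eta)|\ell'(T)|=\eta b\,|\ell'(-U)|$. Since $|\ell'(T)|\asymp e^{-T^2/2}$ and $|\ell'(-U)|\asymp U$, we have $\eta\asymp Te^{-T^2/2}/U^2$. In the limit,
$$g_t\to(1-\eta)\Phi(-T)+\eta\Phi(U)\ge\eta/2,$$
$$\delta_t\to2(1-\eta)\Phi(T)\Phi(-T)+2\eta\,\Phi(U)\Phi(-U)\asymp e^{-T^2/2}/T.$$
The last estimate uses $\Phi(-U)\le T^{-2}$. For large $n$ we therefore have $\zeta\le\delta_t$, $\ln(1/\delta_t)\asymp T^2$ and $g_t/\delta_t\gtrsim T^2/\ln T$. This gives $g_t\gtrsim\omega(\delta_t)$, and $\delta_t$ is arbitrarily small for large $T$. ∎
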